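# A short proof that monotone optimal trajectories exist

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jaakkola and Wagener showed that an autonomous discounted control problem with one state variable has a monotone maximiser whenever it has a maximiser. They assume a finite objective, an upper semi-continuous Lagrange function that is concave in the velocity, and a closed equi-Lipschitz set of trajectories in which cycles may be deleted or repeated. We give a short proof under the same assumptions. We also give a short proof of their result that strict concavity makes every maximiser monotone.

&nbsp;

When the Lagrange function is concave in the velocity, a one-dimensional optimal trajectory gains nothing by turning round. Hartl (1987) derived monotonicity from a uniqueness hypothesis, by deleting and repeating cycles. Jaakkola and Wagener (2026) replaced uniqueness by concavity and weak regularity conditions, restated as Assumption 1 below. They also review the arguments available for special models, which use the costate equation (Askenazy & Cuong Le Van, 1999; Wagener, 2003) or Jensen's inequality (Akao et al., 2025). Cupini and Marcelli (2011) obtain related monotonicity properties for undiscounted problems on a bounded interval.

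The only earlier proof of the general theorem that we know is that of Jaakkola and Wagener. They stop a maximiser when it first turns, and approximate the stopped trajectory by repeating short cycles. Most of their work goes into showing that no value is lost in the limit. They prove that an infinitely repeated cycle is optimal, expand its value as a geometric series, and control three error terms with the help of an excess function and an integration by parts.

We keep their idea of stopping, and their reason why stopping is admissible, but we never evaluate the approximating trajectories. One observation takes the place of the estimates. Along a maximiser $x$, the continuation value $W$ depends only on the state. If stopping at time $\tau$ were worse than continuing, then $W+px$ would be strictly increasing near $\tau$ for some constant $p$. No state could then be visited twice near $\tau$, so $x$ could not turn there.

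Sections 2 and 3 contain the whole proof of the main theorem. Beyond basic real analysis, it uses only the separation of a point from a closed convex set in the plane. Section 4 treats strict concavity, by comparing two passages through the same state.

## 1 Context

Fix $r>0$, a function $L:\mathbb R\times\mathbb R\to\mathbb R\cup\{-\infty\}$, and a set $\mathcal X$ of locally absolutely continuous functions $x:[0,\infty)\to\mathbb R$, called *trajectories*. A *maximiser* is a trajectory at which

$$J(x)=\int_0^\infty L(x(t),\dot x(t))\,e^{-rt}\,\mathrm dt$$

attains its maximum over $\mathcal X$. *Monotone* means non-decreasing or non-increasing. A *cycle* of $x$ is an interval $[a,b]$ with $a<b$ and $x(a)=x(b)$.

The assumptions and theorems of this section are those of Jaakkola and Wagener (2026).

**Assumption 1.**

*(i) All trajectories have a common Lipschitz constant $C$.*

*(ii) The set $\mathcal X$ is closed under uniform convergence on compact sets.*

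*(iii) The integrand of $J(x)$ is integrable for every $x\in\mathcal X$.*

*(iv) The function $L$ is jointly upper semi-continuous, and concave in its second argument.*

*(v) If $x\in\mathcal X$ and $x(a)=x(b)$, with $a,b\ge0$ in either order, then $\mathcal X$ contains*

$$x_{a,b}(t)=\begin{cases}x(t)&\text{if } 0\le t<a,\\ x(t-a+b)&\text{if } t\ge a.\end{cases}$$

Condition (v) writes their two operations as one formula. If $[a,b]$ is a cycle, then $x_{a,b}$ skips it and $x_{b,a}$ runs through it twice. By iteration, a cycle can be repeated any finite number of times.

The main theorem, proved in Section 3, is the following.

**Theorem 1.** *Under Assumption 1, if there is a maximiser, then there is a monotone maximiser.*

Its companion, proved in Section 4, needs one more hypothesis.

**Assumption 2.** *For each $\xi$, the function $L(\xi,\cdot)$ is strictly concave on the set where it is finite.*

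**Theorem 2.** *Under Assumptions 1 and 2, every maximiser is monotone.*

## 2 The continuation value

Fix a maximiser $x$. Its *continuation value* at time $t$ is

$$W(t)=e^{rt}\int_t^\infty L(x(s),\dot x(s))\,e^{-rs}\,\mathrm ds.$$

By Assumption 1(iii), $W$ is locally absolutely continuous, and almost everywhere

$$\dot W=rW-L(x,\dot x).\tag{1}$$

We write $x^\tau(t)=x(\min\{t,\tau\})$ for $x$ *stopped at* $\tau$. As $x^\tau$ and $x$ agree up to time $\tau$,

$$J(x^\tau)-J(x)=\frac{e^{-r\tau}}{r}\Big(L(x(\tau),0)-rW(\tau)\Big).\tag{2}$$

The following lemma is Hartl's argument, in the form of the principle of optimality.

**Lemma 1.** *If $x(a)=x(b)$, then $W(a)=W(b)$.*

*Proof.* Since $x_{a,b}$ is a trajectory, $0\ge J(x_{a,b})-J(x)=e^{-ra}\big(W(b)-W(a)\big)$. Now exchange $a$ and $b$. □

## 3 A maximiser can stop at its first turn

*Proof of Theorem 1.* Let $x$ be a maximiser, and put

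$$\tau=\sup\{T\ge0: x\text{ is injective on }[0,T]\}.$$

A continuous injective function on an interval is strictly monotone. If $\tau=\infty$, we are therefore done. Otherwise $x^\tau$ is monotone, and we show that it is a maximiser.

Let $\xi=x(\tau)$ and $I_k=\{t\ge0:|t-\tau|\le1/k\}$ for $k=1,2,\dots$. Each $I_k$ contains a cycle $[a_k,b_k]$. If not, $x$ would be strictly monotone on $I_k$ as well as on $[0,\tau)$, hence on their union, against the definition of $\tau$.

*Stopping is admissible.* Repeat the cycle $[a_k,b_k]$ until time $k$ has passed, and call the resulting trajectory $y_k$. For $t\le k$, either $t<\tau-1/k$ and $y_k(t)=x^\tau(t)$, or both values lie in $x(I_k)$. Hence $|y_k-x^\tau|\le2C/k$ on $[0,k]$, and $x^\tau\in\mathcal X$ by Assumption 1(ii). In particular, $L(\xi,0)$ is finite by Assumption 1(iii).

*Stopping is optimal.* Suppose not. Then $L(\xi,0)<rW(\tau)$ by (2). So the point $(0,rW(\tau))$ lies outside the closed convex set $\{(v,z):z\le L(\xi,v)\}$, and a line strictly separates the two (Rockafellar, 1970, Corollary 11.4.2). The set contains $(0,L(\xi,0))$, which is directly below the point, so the line is not vertical and the set lies below it. If $p$ is its slope, then

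$$L(\xi,v)-pv-rW(\tau)<0\qquad\text{for all }v.$$

By upper semi-continuity, the set of pairs $(t,v)$ with $L(x(t),v)-pv-rW(t)<0$ is open in $[0,\infty)\times\mathbb R$. It contains the compact segment $\{\tau\}\times[-C,C]$, and therefore contains $I_k\times[-C,C]$ for some $k$. As $|\dot x|\le C$, equation (1) gives

$$\frac{\mathrm d}{\mathrm dt}(W+px)=rW-L(x,\dot x)+p\dot x>0\qquad\text{almost everywhere on }I_k.$$

Thus $W+px$ is strictly increasing on $I_k$. But by Lemma 1 it takes the same value at $a_k$ and $b_k$, a contradiction. □

Bounding $L$ locally by a strict affine majorant is a device familiar from Tonelli-type semi-continuity theorems (see Buttazzo et al., 1998). Here it also avoids two delicate steps of the original proof. That proof uses a support line to $L(\xi,\cdot)$ at $v=0$, and a bound $L(\eta,v)\le L(\xi,v)+\varepsilon$ for $\eta$ near $\xi$, uniform in $|v|\le C$. Neither follows from Assumption 1(iv) alone. If $L(\eta,v)=\sqrt v$ for $0\le v\le|\eta|$, and $L=-\infty$ elsewhere, then the first is unavailable at $\xi\ne0$ and the second at $\xi=0$.

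## 4 Under strict concavity no maximiser turns

We show that a maximiser may stop at any state to which it will return. We then show that, under strict concavity, it gains by doing so at almost every state of a non-constant cycle.

**Lemma 2.** *If $[a,b]$ is a cycle of a trajectory $x$, then $x^a$ is a trajectory.*

*Proof.* We halve the cycle, using the simplest case of the chord theorem of Lévy (1934). Let $h=(b-a)/2$. The continuous function $g(t)=x(t+h)-x(t)$ satisfies $g(a)=-g(a+h)$, so it vanishes at some $t\in[a,a+h]$. Deleting the cycle $[t,t+h]$ leaves a trajectory that equals $x$ on $[0,a]$ and has the cycle $[a,a+h]$.

After $k$ halvings, the remaining cycle consists of finitely many non-overlapping pieces of $x|_{[a,b]}$, of total duration $2^{-k}(b-a)$. By absolute continuity, the variation over this cycle tends to $0$. Repeating it until time $k$ has passed gives trajectories that converge to $x^a$ uniformly on compact sets, and Assumption 1(ii) applies. □

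The next proof uses two classical facts: a monotone function has a finite derivative almost everywhere, and an absolutely continuous function maps null sets to null sets (Natanson, 1955, Chapters VIII and IX).

**Lemma 3.** *Let $[a,b]$ be a cycle of a maximiser $x$, and let $m\in(a,b)$ satisfy $x(m)\neq x(a)$. For almost every $\xi$ between $x(a)$ and $x(m)$, there is a cycle $[s,t]\subset[a,b]$ with $x(s)=\xi$ and*

$$L(\xi,0)\ge rW(s).$$

*Under Assumption 2 the inequality is strict.*

*Proof.* For $\xi$ strictly between $x(a)$ and $x(m)$, let $s(\xi)$ and $t(\xi)$ be the first times, in $[a,m]$ and $[m,b]$ respectively, at which $x$ equals $\xi$. By the intermediate value theorem these functions are well defined, and monotone in opposite directions.

For almost every $\xi$, the two facts show that $s$ and $t$ are differentiable at $\xi$, and that at both times $s(\xi)$ and $t(\xi)$ the functions $x$ and $W$ are differentiable and satisfy (1). At such a $\xi$, differentiate the identities $x(s(\xi))=\xi=x(t(\xi))$ and $W(s(\xi))=W(t(\xi))$, the last of which comes from Lemma 1. This gives

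$$\dot x(s)\,s'=1=\dot x(t)\,t',\qquad \dot W(s)\,s'=\dot W(t)\,t'=:q.$$

Hence $\dot x(s)$ and $\dot x(t)$ are non-zero and of opposite sign, and $\dot W=q\dot x$ at both times. By (1),

$$L(\xi,v)+qv=rW(s)\qquad\text{for }v=\dot x(s)\text{ and }v=\dot x(t).$$

The left hand side is concave in $v$, and $0$ lies strictly between the two velocities. Its value at $v=0$ is therefore at least $rW(s)$, and greater under Assumption 2. □

*Proof of Theorem 2.* A continuous function that is not monotone has a cycle on which it is not constant. If $x$ is a non-monotone maximiser, Lemma 3 therefore yields a cycle $[s,t]$ with $L(x(s),0)>rW(s)$. Then $x^s$ is a trajectory by Lemma 2, and $J(x^s)>J(x)$ by (2), which is impossible. □

**Remark.** This section uses neither Assumption 1(i) nor the semi-continuity of $L$, so Theorem 2 holds without them. It also yields Theorem 1 without Assumption 1(i), and with upper semi-continuity required only of $L(\cdot,0)$.

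Indeed, for a maximiser $x$ the set $G=\{t:L(x(t),0)\ge rW(t)\}$ is then closed. We claim that it contains the left endpoint of every cycle $[a,b]$. If $x$ is constant on $[a,b]$, so is $W$, and (1) gives $a\in G$. Otherwise Lemma 3 provides times $s_n\in G\cap[a,b]$ with $x(s_n)\to x(a)$. A limit point $s$ of these satisfies $s\in G$ and $x(s)=x(a)$, so $a\in G$ by Lemma 1.

If $x$ has no cycles, it is monotone. If it has, let $\alpha$ be the infimum of their left endpoints. Then $x^\alpha$ is monotone, as $x$ is injective on $[0,\alpha)$. It is a trajectory by Lemma 2 and Assumption 1(ii), and a maximiser by (2), since $\alpha\in G$.
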